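# Safe MPC Alignment without Violations: The Cost of Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn the safety constraint of its model predictive controller (MPC) from the directions of a user's corrections. The guarantee of Xie et al. covers one constraint, needs given features, and allows violations during learning. We study $p$ constraints that must hold throughout learning. The task is repeated, one safe plan is known, and corrections lower the cost plus a logarithmic barrier.

For constraints affine in $r$ unknown weights and error-free corrections, the worst-case number of corrections lies between $c\Lambda\binom{r-1}{p}$ and $4p\Lambda\binom{r+p}{p}$, provided $p<r$ and $\Lambda\ge Cp^3\ln r$. Here $c,C$ are absolute constants, and $\Lambda$ is the initial suboptimality plus the logarithm of the inverse relative accuracy. The count is thus $\Theta(r^p\Lambda)$ for fixed $p$ and exponential in $r$ for $p=\lfloor r/2\rfloor$. The lower bound uses a nonconvex problem with a known finite list of possible users, on which logarithmically many rounds suffice if violations are allowed.

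For smooth convex constraints with a bounded safe set, we avoid the exponential dependence on $p$ at the price of a worse dependence on accuracy. The method uses no features, and corrections need only descend at rate $\varepsilon$ on average. With probability $1-\delta$ it never violates a constraint and uses $(2p\kappa/\varepsilon)^{O(\ln 2p)}\ln(2/\delta)$ corrections in any dimension, where $\kappa$ is a known bound on normalized gradients and curvatures.

**Index Terms:** learning from corrections, constraint inference, model predictive control, safe exploration, query complexity.

## I. Introduction

An assistive arm that brings a cup to a person's mouth must respect several limits at once: how fast it moves, how far it tilts the cup, and how close it passes to the face. The user cannot write these limits down, but can nudge the arm in a better direction. Xie et al. [1] showed how to learn an MPC safety constraint from such nudges. Each correction cuts a polytope of constraint weights, and the number of corrections is logarithmic in the desired accuracy.

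Their guarantee has three restrictions. It treats one scalar constraint, while an MPC problem usually has constraints at every step of its horizon. It permits unsafe plans during learning and gives the user an emergency stop. It also needs suitable features and correct cuts, both of which [1] names as limitations.

This raises two questions. **Q1:** How many corrections are needed when $p$ constraints must hold *throughout* learning? **Q2:** Can the robot learn without violations when it has *no features* and the user is right only *on average*?

We study both for a repeated task with a known safe plan and a logarithmic barrier model of the user. Our contributions are as follows.

(I) For $p$ constraints affine in $r$ weights and error-free corrections, we give a method that never executes an unsafe plan. It uses at most $4p\Lambda\binom{r+p}{p}$ corrections, where $\Lambda\ge1$ bounds the difficulty defined in Section III. The dynamics may be nonlinear and the MPC problem nonconvex.

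(II) We show that this growth in $p$ is necessary. For $p<r$ and $\Lambda\ge Cp^3\ln r$, every violation-free learner needs $\Omega(\Lambda\binom{r-1}{p})$ corrections on a certain nonconvex problem with a known list of possible users. This holds for randomized learners and exact gradient directions. With emergency stops, the same problem takes $O(p\ln r+\ln\Lambda)$ rounds.

(III) For smooth convex constraints with a bounded safe set, we show that following the user while retreating slowly toward the known plan is safe with high probability. Corrections need only have an average descent rate $\varepsilon$. Their number is quasi-polynomial in $p$, $1/\varepsilon$ and the conditioning, and independent of the dimension.

Section II discusses earlier work and Section III states the two problems. Section IV describes the methods, Section V gives the results, and Section VI discusses their limits. The proofs are in the Appendix.

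## II. Related Work

### A. Learning from Human Corrections

Coactive learning [2] infers an objective from improved trajectories. Jin et al. [3] use only the direction of a correction, and [1] carries this idea from costs to a constraint. Batch cutting [4] tolerates wrong preference labels in reward learning. Feldman et al. [5] learn an unsafe region from trajectories that a user flags.

None of these works bounds the number of corrections when unknown constraints must hold during learning. The closest is [1], whose user model we extend from one barrier term to $p$.

### B. Safe Exploration

Safe Bayesian optimization [6], online learning with unknown constraints [7], and log-barrier gradient methods [8] stay feasible by measuring constraint values. The analysis in [8] keeps the iterates away from the boundary by tracking a product of small margins. Chen et al. [9] extend the barrier approach to human feedback, with a separate absolute safety judgment for each constraint. Saligrama [10] derives regret lower bounds from the information available before a risky action.

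Our learner observes no constraint value and no per-constraint signal. It sees one direction, which mixes the cost and all $p$ barriers. To our knowledge, the effect of $p$ on safe learning from such feedback has not been determined.

### C. Cutting Planes and Barriers

Our first method combines three classical tools: a monomial lifting, Grünbaum's inequality [11], [12], and the cone integral behind the universal barrier [13], [14]. The nested scales in our lower bound are in the spirit of Klee and Minty [15].

We do not use the volume ratio $1-1/r$ in [1, Lemma 5]. It fails for a triangle, where a central cut can keep $5/9$ of the area. A logarithmic count still holds for the method of [1], because the volume of the largest inscribed ellipsoid shrinks by a constant factor [16].

## III. Preliminaries and Problem Formulation

### A. Penalty MPC with Many Constraints

Fix the initial state and substitute the dynamics, so that a *plan* is an input sequence $u\in\mathbb R^d$. Let $J(u)$ be the cost and $s_1(u),\dots,s_p(u)$ the *margins*, that is, the negatives of the constraint functions. A plan is *safe* if all its margins are positive. The penalty objective is

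$$B(u)=J(u)-\sum_{w=1}^p\ln s_w(u),\tag{1}$$

with $B=+\infty$ at unsafe plans. A barrier weight $\gamma$ is absorbed by dividing $J$ by $\gamma$.

In each *round* the robot executes one plan. An unsafe plan is a *violation*, and the robot observes only an emergency stop. At a safe plan the user either gives a correction $a\in\mathbb R^d$ or accepts, which *finishes* the run. A correction to the first input alone is a special case.

### B. Problem 1: Constraints with Given Features

The margins $s_w(u,\theta)$ are affine in $\theta\in\Theta_0=[-R,R]^r$. Their coefficients and $J$ are known $C^1$ functions of $u$. The constraints may share weights or use separate ones.

The true weight vector is $\theta_H$. The user's intent set is

$$\bar\Theta_H=\{\theta:\|\theta-\theta_H\|_\infty\le\rho\}\subseteq\Theta_0,\qquad\rho>0.$$

A Euclidean ball, as in [1], changes $\rho$ by at most a factor $\sqrt r$. We assume:

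- **(A1)** A known plan $u_0$ is safe for every $\theta\in\Theta_0$.
- **(A2)** The sublevel sets of $B(\cdot,\theta_H)$ are bounded.

Let

$$L=\max_{\theta\in\Theta_0}B(u_0,\theta)-\min_uB(u,\theta_H).$$

The *difficulty* of the user is $L+\ln(R/\rho)$.

A correction $a$ at $u$ is *valid* if $u$ is safe for all $\theta\in\bar\Theta_H$ and

$$\langle a,\nabla_uB(u,\theta)\rangle<0\qquad\text{for all }\theta\in\bar\Theta_H.\tag{2}$$

This is the condition behind the cuts of [1], made strict to exclude uninformative corrections such as $a=0$. The user may choose any valid correction and accepts when none exists. If an accepted plan is safe for all of $\bar\Theta_H$, then by separation $0$ lies in the convex hull of the gradients in (2).

Let $N^*(r,p,\Lambda)$ be the least $N$ with the following property. Every such problem has a possibly randomized learner that, for each user of difficulty at most $\Lambda$, finishes with no violation and at most $N$ corrections, with probability at least $1/2$.

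### C. Problem 2: Convex Constraints without Features

Now $J$ and the margins are unknown differentiable functions, and the safe set $S$ is bounded. Translate and scale so that the known safe plan is $0$, the set $S$ lies in the Euclidean unit ball, and $s_w(0)=1$. Scaling a margin does not change $\nabla B$.

The robot knows $p$ and numbers $\kappa\ge1$ and $\varepsilon\in(0,1]$ such that:

- **(C1)** Each $s_w$ is concave. The cost need not be convex.
- **(C2)** On $S$, the gradients of $J,s_1,\dots,s_p$ have norm at most $\kappa$ and are $\kappa$-Lipschitz.
- **(C3)** Every correction $a$ given at $u\in S$ satisfies $\|a\|\le1$ and $\mathbb E[\langle a,\nabla B(u)\rangle\mid\text{past}]\le-\varepsilon$.

The past includes the user's decision to give a correction. Individual corrections may point uphill.

## IV. Overview of Violation-Free Alignment

### A. Cutting a Lifted Hypothesis Cone

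For $p>1$, condition (2) is not linear in $\theta$. However, $e^{-J}\prod_ws_w$ is a polynomial in $\theta$ of degree at most $p$.

Let $M=\binom{r+p}{p}$, and let $z(\theta)\in\mathbb R^M$ list the monomials of degree at most $p$, starting with $z_1=1$. There is a known $C^1$ map $y$ such that

$$\langle y(u),z(\theta)\rangle=e^{-J(u)}\prod_ws_w(u,\theta).\tag{3}$$

Let $\mathcal K_0$ and $\mathcal K_H$ be the convex cones generated by $z(\Theta_0)$ and $z(\bar\Theta_H)$. The robot maintains a cone $\mathcal K_i$ and plans with the objective

$$Z_i(u)=\int_{\mathcal K_i}e^{-\langle y(u),z\rangle}\,dz.$$

> **Algorithm 1.** For $i=1,2,\dots$, until the user accepts:
>
> **Step 1.** Choose a stationary point $u_i$ of $Z_{i-1}$ in the connected component of $\{u:Z_{i-1}(u)\le Z_{i-1}(u_{i-1})\}$ that contains $u_{i-1}$.
>
> **Step 2.** Execute $u_i$ and receive $a_i$.
>
> **Step 3.** Set $\mathcal K_i=\mathcal K_{i-1}\cap\{z:\langle Dy(u_i)a_i,z\rangle\ge0\}$.

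The objective is infinite wherever a margin of a surviving hypothesis vanishes, which keeps the plans safe. Its stationarity makes every possible cut pass through a center of mass.

**Lemma 1.** *Under (A1) and (A2), with valid corrections, Step 1 always has a solution and every executed plan is safe for all $\theta\in\bar\Theta_H$. After $i$ corrections,*

$$\mathcal K_H\subseteq\mathcal K_i\qquad\text{and}\qquad Z_i(u_i)\le(1-1/e)^iZ_0(u_0)<\infty.$$

*Proof.* See Appendix A.

### B. Following the User with a Slow Retreat

For Problem 2, fix $\delta\in(0,1)$ and set

$$\mu=\frac{\varepsilon}{2(\kappa+p)},\qquad\beta=\frac{\mu}{12p\kappa^2},\qquad A=5\ln\frac4\beta,$$

$$\tau=\frac14(ep)^{-A},\qquad\eta=\frac{\varepsilon\tau^2}{7000\,p^3\kappa^3\ln(2/\delta)}.\tag{4}$$

> **Algorithm 2.** Start at $u_0=0$. After a correction $a_k$ at $u_k$, execute
> $$u_{k+1}=u_k+\eta(a_k-\mu u_k).$$

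The retreat $-\mu u_k$ costs at most half of the guaranteed descent. In exchange, it lowers $B$ at the rate $\mu\sum_w1/s_w$, so the robot cannot spend long near any boundary.

## V. Main Results

### A. Result 1: Alignment without Violations

**Theorem 1.** *In Problem 1, under (A1) and (A2), Algorithm 1 commits no violation and receives at most*

$$2.2\binom{r+p}{p}\Big(L+p\ln\frac{2R}{\rho}\Big)$$

*valid corrections. It needs to know neither $L$ nor $\rho$.*

*Proof.* See Appendix B.

The binomial factor is the dimension of the lifting. Since there are only $r$ unknowns, one might expect a better method to remove it. The next result shows that none can.

### B. Result 2: The Lifted Dimension Is Necessary

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $1\le p<r$ and $\Lambda\ge Cp^3\ln r$. There is an instance of Problem 1, not required to be convex, with a scalar plan and a list of*

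$$N\ge\max\Big\{4,\ c\Lambda\binom{r-1}{p}\Big\}$$

*users of difficulty at most $\Lambda$, such that:*

*(a) For every randomized learner, even one that knows the list, and all integers $n\ge1$ and $k\ge0$, there is a listed user for whom the probability of finishing within $n$ rounds with at most $k$ violations is at most $n^{k+1}/N$.*

*(b) A learner that knows the list and may commit violations finishes within $\lceil\log_2N\rceil+1=O(p\ln r+\ln\Lambda)$ rounds.*

*Proof.* See Appendix D.

Part (a) with $k=0$ gives $N^*\ge N/2-1\ge N/4$. Together with Theorem 1, and after adjusting the constants, this answers Q1.

**Corollary 1.** *For $1\le p<r$ and $\Lambda\ge Cp^3\ln r$,*

$$c\,\Lambda\binom{r-1}{p}\ \le\ N^*(r,p,\Lambda)\ \le\ 4p\,\Lambda\binom{r+p}{p}.$$

The two sides differ by a factor $O(p)$ when $p\le\sqrt r$. For fixed $p$ the count is $\Theta(r^p\Lambda)$, and for $p=\lfloor r/2\rfloor$ it is $2^{\Theta(r)}\Lambda$. Because the hard plan is scalar, every valid correction points exactly along the negative gradient.

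The instance is also an MPC problem with *one unknown half-space imposed at each of $p$ steps*. Let time-varying dynamics store the first input $u$ and place the coefficient vector of $s_w(u,\cdot)$ in the state at step $w$. Later inputs have a quadratic cost and no effect on the state. Each step requires the coefficient vector to have positive inner product with $(1,\theta)$. The corrections used in the proof act only on the first input.

The idea of the construction is that the user responds only to the *product* of the margins. On the hypotheses with $\theta_i=1$, we shrink $p-1$ margins and enlarge the last, keeping the product fixed. The shrunken margins then carry a whole hard instance with $p-1$ constraints, which the hypotheses with $\theta_i=0$ barely notice. Repeating this for each $i$ produces the binomial coefficient.

To state this precisely, let $\|s\|$ be the sum of the absolute coefficients of an affine function $s$, including the constant term. A *schedule* of integer length $T$ is a continuous map from $[0,T]$ to tuples of affine functions that is $C^1$ on each *piece* $[j,j+1]$.

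**Lemma 2.** *Fix integers $1\le p<r$ and $b\ge1$. Put $W=b(4r)^{p+4}$ and $Q_q=e^bW^{1+q(q-1)}$. For $1\le q\le p$ and $0\le m\le r$, there are a schedule $(s_1,\dots,s_q)$ on $\mathbb R^m$ of length at most $2b(2r)^q$ and a list of candidates in $[0,1]^m$. Each candidate has its own piece, called its gate. If $m\ge1$, there are at least $\frac b2\binom{m-1}{q}$ candidates. Moreover:*

*(i) At time $0$, every $s_w$ is the constant $1$.*

*(ii) The norms $\|s_w\|$ and $\|\dot s_w\|$ are at most $W$ for $w<q$ and at most $Q_q$ for $w=q$.*

*(iii) On every piece before its gate, a candidate has $s_w\ge1/Q_q$ for all $w$, $s_q\ge1$, and $\sum_w\dot s_w/s_w\ge-4p/W$.*

*(iv) Until the end of its gate, a candidate has $\prod_ws_w\le e^b$.*

*(v) From the end of its gate onward, a candidate has $s_1\le0$.*

*Proof.* See Appendix C.

### C. Result 3: Convex Constraints Need No Features

**Theorem 3.** *In Problem 2, under (C1)–(C3), the following holds for Algorithm 2 with probability at least $1-\delta$. Every executed plan has all margins at least $\tau$, and the number of corrections is less than*

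$$\Big\lceil\frac{12p\kappa}{\varepsilon\eta}\Big\rceil\le\Big(\frac{2p\kappa}{\varepsilon}\Big)^{O(\ln2p)}\ln\frac2\delta.$$

*If every correction satisfies (C3) without the expectation, the conclusion holds surely.*

*Proof.* See Appendix F.

Suppose the user accepts only when $\|\nabla B\|\le\varepsilon'$. Then the final plan is $\varepsilon'$-stationary. If $J$ is convex, it also minimizes $B$ to within $2\varepsilon'$.

Descent alone does not give this bound. The inequality $B(u)\le B(0)$ yields only $s_w(u)\ge e^{-\kappa}(1+\kappa)^{1-p}$, which would call for exponentially small steps. The user can drive one margin down by letting others grow.

The retreat limits this exchange. At every scale $t$, a recent plan within distance $O(t)$ had all margins at least $\beta t$. Roughly, approaching a boundary by each further factor $\beta$ then uses up a constant fraction of the nearby constraints, and this can happen only $O(\ln 2p)$ times. The next lemma makes the count precise.

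**Lemma 3.** *Let $\beta,\tau\in(0,1/2]$ and $A=5\ln(4/\beta)$. Let $x_1,\dots,x_p>0$ with $\min_wx_w<\tau$. Suppose that for each $t\in[\tau,1/2]$ there are numbers $y_w\ge\max\{\beta t,\,x_w-t\}$ with $\sum_w\ln(y_w/x_w)\le1$. Then $\tau\ge\frac12(ep)^{-A}$.*

*Proof.* See Appendix E.

## VI. Discussion and Conclusion

### A. Discussion

*1) The value of an emergency stop.* By Theorem 2, a learner allowed $k$ stops needs at least $(N/2)^{1/(k+1)}$ rounds to succeed with probability $1/2$. Take $p=\lfloor r/2\rfloor$ and $\Lambda$ a sufficiently large polynomial in $r$. Polynomially many rounds then require $\Omega(r/\ln r)$ stops. In the worst case, the stop mechanism of [1] cannot be removed at polynomial cost.

*2) Scope.* Both upper bounds concern one repeated task, and neither covers arbitrarily changing initial states. Theorem 1 counts corrections only, and its planning step requires integrals in dimension $M$. The hard instance has artificial features and margins as small as $e^{-O(\Lambda)}$, so it limits general guarantees without predicting typical behavior. The constants in (4) are not intended for direct use.

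*3) Remaining gap.* Theorems 1 and 2 measure accuracy by $\ln(R/\rho)$, whereas Theorem 3 pays a power of $1/\varepsilon$. We do not know whether convex constraints admit a violation-free bound that is polynomial in $p$ and $r$ and logarithmic in the accuracy. We also do not know whether the exponent $O(\ln2p)$ can be made constant.

### B. Conclusion

For a fixed number $p$ of constraints with given features, and in the range of Corollary 1, violation-free alignment takes $\Theta(r^p\Lambda)$ corrections in the worst case. The cost is governed by the dimension of the space of products of the margins, which can be exponentially larger than the number of weights. For smooth convex constraints with a bounded safe set, an average descent rate is enough to align without features and, with high probability, without violations, using quasi-polynomially many corrections.

## Appendix: Proofs of Lemmas and Theorems

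### A. Proof of Lemma 1

The cones $\mathcal K_H\subseteq\mathcal K_0$ are closed, since each has a compact base in $\{z_1=1\}$. They have nonempty interior, since no nonzero polynomial vanishes on a cube.

For a closed convex cone $\mathcal K$ between them, put $\varphi(y)=\int_{\mathcal K}e^{-\langle y,z\rangle}dz$. We use three properties.

- If $y$ is positive on $\mathcal K\setminus\{0\}$, then $\langle y',z\rangle\ge c\|z\|$ on $\mathcal K$ for some $c>0$ and all $y'$ near $y$. Hence $\varphi$ is finite and smooth near $y$ and can be differentiated under the integral.
- If $\langle y,z^\circ\rangle\le0$ for a nonzero $z^\circ\in\mathcal K$, then $\varphi(y)=\infty$. Indeed, a ball in $\mathcal K$ has infinitely many disjoint translates along $z^\circ$, each contributing at least as much as the ball.
- The sublevel sets of $\varphi$ are closed, by Fatou's lemma.

We also use Grünbaum's inequality in the form [12, Lemma 5.12]: under a log-concave probability density, every half-space containing the mean has probability at least $1/e$.

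Write $I_H=\int_{\mathcal K_H}e^{-z_1}dz>0$. Suppose $u$ is safe for all of $\bar\Theta_H$. For $\theta\in\bar\Theta_H$, the point $2\theta_H-\theta$ also lies in $\bar\Theta_H$, so $s_w(u,\theta)\le2s_w(u,\theta_H)$. By (3), $\langle y(u),z\rangle\le2^pe^{-B(u,\theta_H)}z_1$ on $\mathcal K_H$. Whenever $\mathcal K_H\subseteq\mathcal K_i$, rescaling $z$ gives

$$Z_i(u)\ge2^{-pM}e^{MB(u,\theta_H)}I_H.\tag{5}$$

We now argue by induction. The claims hold for $i=0$ by (A1). Assume them for $i-1$, and let $U$ be the component in Step 1.

*Safety.* The function $Z_{i-1}$ is finite on $U$. So for each $\theta\in\bar\Theta_H$, the product (3) is positive on $U$ and no margin vanishes there. All margins are positive at $u_{i-1}$ and $U$ is connected, so they are positive throughout $U$.

*Existence.* The set $U$ is closed, and it is bounded by (5) and (A2). Thus $Z_{i-1}$ has a minimizer on $U$. This point is stationary, because otherwise a short descent segment from it would stay in $U$ and lower the value.

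*The cut.* Put $h=Dy(u_i)a_i$. For $\theta\in\bar\Theta_H$, (2) and (3) give

$$\langle h,z(\theta)\rangle=-e^{-B(u_i,\theta)}\langle a_i,\nabla_uB(u_i,\theta)\rangle>0.$$

So $h\ne0$ and $\mathcal K_H\subseteq\mathcal K_i$.

Let $\bar z$ be the mean of the log-concave density proportional to $e^{-\langle y(u_i),z\rangle}$ on $\mathcal K_{i-1}$. Stationarity says $Dy(u_i)^{\mathsf T}\bar z=0$, so $\langle h,\bar z\rangle=0$. Grünbaum's inequality yields

$$Z_i(u_i)\le(1-1/e)Z_{i-1}(u_i)\le(1-1/e)Z_{i-1}(u_{i-1}).\qquad\blacksquare$$

### B. Proof of Theorem 1

Safety is part of Lemma 1. Let $B_0=\max_{\theta\in\Theta_0}B(u_0,\theta)$ and $I_0=\int_{\mathcal K_0}e^{-z_1}dz$. On $\mathcal K_0$ we have $\langle y(u_0),z\rangle\ge e^{-B_0}z_1$, so $Z_0(u_0)\le e^{MB_0}I_0$.

There is a linear map $P$ with $Pz(\theta)=z(\theta_H+(\rho/R)\theta)$. It preserves $z_1$ and maps $\mathcal K_0$ onto $\mathcal K_H$. With the monomials ordered by degree, it is triangular, with diagonal entry $(\rho/R)^j$ at each monomial of degree $j\le p$. Hence

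$$I_H=(\det P)I_0\ge(\rho/R)^{pM}I_0.$$

After $n$ corrections, Lemma 1 and (5) give

$$(1-1/e)^ne^{MB_0}\ge\Big(\frac{\rho}{2R}\Big)^{pM}e^{MB(u_n,\theta_H)}.$$

Take logarithms, and use $B_0-B(u_n,\theta_H)\le L$ and $1/\ln\frac e{e-1}<2.2$. $\blacksquare$

### C. Proof of Lemma 2

Since $\ln W\le\sqrt W$ and $\sqrt W\ge32r^2$,

$$\ln Q_p\le b+p^2\ln W\le W.\tag{6}$$

Also, $|s(\theta)|\le\|s\|$ on $[0,1]^m$. We use induction on $q$. A schedule with no stages has length $0$ and no candidates.

**Base case $q=1$.** For $1\le i\le\lfloor m/2\rfloor$ and $1\le k\le b$, candidate $(i,k)$ has $\theta_{2i-1}=1$, $\theta_{2i}=k/b$, and all other entries zero.

Run the following stages in order of $i$. Throughout stage $i$, add $-4\sum_{j<i}\theta_{2j-1}$ to the functions shown.

1. In one piece, interpolate linearly from $1$ to $1-\theta_{2i-1}+b\theta_{2i}$.
2. In $b$ pieces, with $t\in[0,b]$, use $1-\theta_{2i-1}+e^t(b\theta_{2i}-t\theta_{2i-1})$.
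3. In one piece, interpolate linearly to $1-4\theta_{2i-1}$.

The stages join continuously, and (i) holds. The length is at most $m(b+2)/2\le2b(2r)$. There are $b\lfloor m/2\rfloor\ge\frac b2(m-1)$ candidates. All norms are at most $(2b+1)e^b+4r+5\le Q_1$, which is (ii).

Candidate $(i,k)$ has margin $1$ in earlier stages and $-3$ in later stages. In part 1 of its own stage, its margin moves monotonically from $1$ to $k$.

In part 2 its margin is $e^t(k-t)$. This is nondecreasing on $[0,k-1]$, is at most $e^{k-1}$, and is nonpositive for $t\ge k$. In part 3 the margin stays nonpositive. With the piece $t\in[k-1,k]$ as its gate, (iii)–(v) hold.

**Inductive step $q\ge2$.** Define

$$\lambda_w=W^{-2}\ \ (w\le q-2),\qquad\lambda_{q-1}=\frac1{WQ_{q-1}},\qquad\lambda_q=W^{2q-3}Q_{q-1}.$$

Then $\prod_w\lambda_w=1$ and $Q_q=W\lambda_q\ge W^2Q_{q-1}$.

For $i=1,\dots,m$, let $(s'_1,\dots,s'_{q-1})$ be the schedule for $(q-1,m-i)$, acting on $(\theta_{i+1},\dots,\theta_m)$. By (ii) for that schedule,

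$$\lambda_w\|s'_w\|\le1/W,\qquad\lambda_w\|\dot s'_w\|\le1/W\qquad(w<q).\tag{7}$$

Stage $i$ has the following three parts. Throughout it, add $-4\sum_{j<i}\theta_j$ to $s_1$.

1. In one piece, with $t\in[0,1]$, use $s_w=1-\theta_i+\lambda_w^t\theta_i$ for all $w\le q$.
2. Keep $s_q$ fixed and run the smaller schedule through
$$s_w=(1-\lambda_w)(1-\theta_i)+\lambda_ws'_w\qquad(w<q).$$
3. In one piece, interpolate linearly to $s_1=1-4\theta_i$ and $s_w=1$ for $w>1$.

Parts 1 and 2 join continuously because each $s'_w$ starts at $1$. The stages also join continuously, and (i) holds.

The candidates of stage $i$ are the vectors $(0,\dots,0,1,\theta')$, where the $1$ is in position $i$ and $\theta'$ is a candidate of the smaller schedule. Each inherits its gate in part 2.

*Counts.* The length is at most $r(2b(2r)^{q-1}+2)\le2b(2r)^q$. For $m\ge1$, the number of candidates is at least

$$\frac b2\sum_{j=1}^{m-1}\binom{j-1}{q-1}=\frac b2\binom{m-1}{q}.$$

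*Property (ii).* For $w<q$, the norm of $s_w$ is at most $4r+5\le W$. Its derivative has norm at most $|\ln\lambda_w|\le W$ in part 1, by (6), and at most $8$ in parts 2 and 3, by (7).

The norm of $s_q$ is at most $\lambda_q$. Its derivative has norm at most $\lambda_q\ln\lambda_q\le Q_q$.

*Properties (iii)–(v).* Fix a candidate of stage $j$ and consider stage $i$.

- **Case $i<j$.** Here $\theta_1=\dots=\theta_i=0$, so $s_q=1$. By (7), all three parts have $|s_w-1|\le2/W$ and $|\dot s_w|\le2/W$. The margins are therefore at least $1/2$, their product is at most $2\le e^b$, and $\sum_w\dot s_w/s_w\ge-4p/W$.

- **Case $i=j$, part 1.** The margins are $\lambda_w^t\ge1/Q_q$, the last is at least $1$, and their product is constantly $1$.

- **Case $i=j$, part 2.** The margins are $\lambda_ws'_w$ for $w<q$, and $s_q=\lambda_q\ge1$. Their product equals $\prod_{w<q}s'_w$. So the bounds on the product and its logarithmic derivative are inherited, as is the sign of $s_1$. Before the gate, $s_w\ge W^{-2}/Q_{q-1}\ge1/Q_q$ for $w\le q-2$. Also $s_{q-1}\ge\lambda_{q-1}\ge1/Q_q$, because $s'_{q-1}\ge1$.

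- **Case $i=j$, part 3.** The margin $s_1$ interpolates between a nonpositive value and $-3$.

- **Case $i>j$.** The term added to $s_1$ is at most $-4$, because $\theta_j=1$ and all entries are nonnegative. The rest of $s_1$ is at most $1+1/W$. Hence $s_1<0$. $\blacksquare$

### D. Proof of Theorem 2

**The instance.** Take the schedule of Lemma 2 with $q=p$ and $m=r$. Let $T$ be its length and put $Q=Q_p$.

Reparametrize each piece by $t\mapsto3t^2-2t^3$. This makes the derivatives vanish at the junctions and multiplies them elsewhere by a factor in $[0,3/2]$. Extend the schedule by constants outside $[0,T]$. Its time variable is the plan $u\in\mathbb R$, and the margins are now $C^1$ in $u$. Set

$$J(u)=-\frac{8p}{W}u,\qquad u_0=0,\qquad R=2,\qquad\rho=Q^{-6}.$$

The listed users are those whose $\theta_H$ is a candidate. Property (i) gives (A1) and $B(0,\theta)=0$. By (v), safe plans satisfy $u<T$. Since $B\to\infty$ as $u\to-\infty$, (A2) holds.

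**Difficulty.** Property (iv) and $8pT/W\le1$ give $L\le b+1$. Thus

$$L+\ln(R/\rho)\le7b+2+6p^2\big(\ln b+(p+4)\ln4r\big).$$

If $b\ge\max\{8,p^3\ln r\}$, the right side is at most $C_1b$ for an absolute constant $C_1$. Choose $b=\lfloor\Lambda/C_1\rfloor$, which meets this condition when $C$ is large enough. The number $N$ of candidates satisfies

$$\frac b2\binom{r-1}{p}\le N\le T\le2b(2r)^p.$$

**The user's answers.** Let $u$ be at or before the start of the gate of $\theta_H$, and let $\theta\in\bar\Theta_H$. By (ii), replacing $\theta_H$ by $\theta$ changes $s_w$ by at most $\rho Q$ and $\dot s_w$ by at most $\frac32\rho Q$. By (iii), $s_w(u,\theta)\ge1/(2Q)$. Therefore

$$\left|\frac{\dot s_w(u,\theta)}{s_w(u,\theta)}-\frac{\dot s_w(u,\theta_H)}{s_w(u,\theta_H)}\right|\le3\rho Q^2+3\rho Q^4\le\frac1W.$$

It follows that

$$\partial_uB(u,\theta)\le-\frac{8p}W+\frac{6p}W+\frac pW<0.$$

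So $a=+1$ is valid, and we let the user give it. At or after the end of the gate, the plan is a violation by (v). The run can therefore finish only in the interior of the gate of $\theta_H$.

**Part (a).** Fix the learner's random choices. Until it first enters the interior of the true gate, every answer is "$+1$" or "stop". In a successful run, the answers before this entry form a string of length at most $n-1$ with at most $k$ stops.

Such a string is determined by the positions of its stops together with its length plus one. These form a nonempty subset of $\{1,\dots,n\}$ of size at most $k+1$. So there are at most $n^{k+1}$ strings.

Each string determines the next plan, and that plan lies in the interior of at most one gate. Hence the learner succeeds for at most $n^{k+1}$ candidates. Averaging over its random choices and over the $N$ candidates proves (a).

**Part (b).** Number the gates from left to right. Playing the end of gate $j$ produces a stop exactly when the true gate has index at most $j$. Bisection identifies $\theta_H$ in $\lceil\log_2N\rceil$ rounds. The learner then plays a minimizer of $B(\cdot,\theta_H)$, where no correction is valid. $\blacksquare$

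### E. Proof of Lemma 3

Define

$$F(t)=\sum_w\ln\Big(1+\frac t{x_w}\Big),\qquad\nu(t)=tF'(t)=\sum_w\frac t{x_w+t}.$$

The function $\nu$ is a smoothed count of the margins below $t$. For $t\ge\tau$ we have $1/2\le\nu(t)\le p$.

Fix $t\in[\tau,1/2]$ and the corresponding $y_w$. If $x_w\ge3t$, then

$$\ln\frac{x_w+t}{y_w}\le\frac{2t}{x_w-t}\le\frac{4t}{x_w+t}.$$

If $x_w<3t$, then

$$\ln\frac{x_w+t}{y_w}\le\ln\frac4\beta\le\frac{4t}{x_w+t}\ln\frac4\beta.$$

Since $\ln(4/\beta)\ge2$, summing over $w$ gives

$$F(t)=\sum_w\ln\frac{y_w}{x_w}+\sum_w\ln\frac{x_w+t}{y_w}\le1+4\nu(t)\ln\frac4\beta\le A\nu(t).$$

Thus $F(1/2)\le Ap$, and $d\ln F/d\ln t\ge1/A$ on $[\tau,1/2]$.

Put $t_1=\tau e^A$. If $t_1>1/2$, the conclusion is immediate. Otherwise $F(t_1)\ge\ln(t_1/\tau)=A$, and integration gives

$$Ap\ge F(1/2)\ge A(2t_1)^{-1/A}.$$

Hence $t_1\ge\frac12p^{-A}$, which is the claim. $\blacksquare$

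### F. Proof of Theorem 3

On $S$ we have $s_w\le1+\kappa$ and $J(0)-J(u)\le\kappa$. Therefore

$$B(0)-B(u)\le\kappa+p\ln(1+\kappa)\le2p\kappa.\tag{8}$$

**One step.** Call step $k$ *regular* if a correction is given at $u_k$ and all margins at $u_0,\dots,u_k$ are at least $\tau$.

A regular step has length at most $2\eta$, and $2\kappa\eta<\tau/2$. By continuity and (C2), its whole segment stays in $S$ with margins at least $\tau/2$. On that segment, $\nabla B$ is Lipschitz with constant at most

$$\kappa+p\Big(\frac{2\kappa}\tau+\frac{4\kappa^2}{\tau^2}\Big)\le\frac{7p\kappa^2}{\tau^2}.$$

The second-order error of the step is thus at most $14p\kappa^2\eta^2/\tau^2\le\eta\varepsilon/4$.

Concavity gives $\langle\nabla s_w(u),-u\rangle\ge1-s_w(u)$, so

$$\langle\nabla B(u),-u\rangle\le\kappa+p-\sum_w\frac1{s_w(u)}.$$

At regular steps let $\xi_k=\eta\langle\nabla B(u_k),\,a_k-\mathbb E[a_k\mid\text{past}]\rangle$, and otherwise let $\xi_k=0$. By (C3) and $\mu(\kappa+p)=\varepsilon/2$, every regular step satisfies

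$$B(u_{k+1})\le B(u_k)-\eta\Big(\frac\varepsilon4+\mu\sum_w\frac1{s_w(u_k)}\Big)+\xi_k.\tag{9}$$

**The noise.** Let $N=\lceil12p\kappa/(\varepsilon\eta)\rceil\le13p\kappa/(\varepsilon\eta)$. At regular steps $\|\nabla B\|\le2p\kappa/\tau$. So the $\xi_k$ are martingale differences bounded by $\sigma=4\eta p\kappa/\tau$.

By (4), $32N\sigma^2\le1/\ln(2/\delta)$. The maximal Azuma–Hoeffding inequality gives

$$\Pr\Big[\max_{n\le N}\Big|\sum_{k<n}\xi_k\Big|\ge\frac14\Big]\le2e^{-1/(32N\sigma^2)}\le\delta.$$

We work on the complementary event. If (C3) holds without the expectation, then (9) holds with $\xi_k=0$ and no event needs to be excluded.

**Safety.** Suppose that $n\le N$ is the first index at which some margin is below $\tau$. All earlier steps are regular, so $u_n\in S$. Put $x_w=s_w(u_n)$. Summing (9) and using (8) gives

$$\eta\mu\sum_{k<n}\sum_w\frac1{s_w(u_k)}\le3p\kappa.\tag{10}$$

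Fix $t\in[\tau,1/2]$, and let $m=\lfloor t/(2\kappa\eta)\rfloor\ge t/(4\kappa\eta)$. Some margin has fallen from $1$ to below $1/2$, by at most $2\kappa\eta$ per step, so $m\le n$.

By (10), some $k\in\{n-m,\dots,n-1\}$ satisfies

$$\sum_w\frac1{s_w(u_k)}\le\frac{3p\kappa}{\eta\mu m}\le\frac1{\beta t}.$$

Put $y_w=s_w(u_k)$, so that $y_w\ge\beta t$. Since $\|u_k-u_n\|\le t/\kappa$, we also have $y_w\ge x_w-t$ and $J(u_k)-J(u_n)\le t$. Finally, (9) gives $B(u_n)\le B(u_k)+1/2$. Hence

$$\sum_w\ln(y_w/x_w)\le t+\tfrac12\le1.$$

Lemma 3 now gives $\tau\ge\frac12(ep)^{-A}$, contradicting (4). So every executed plan with index at most $N$ has all margins at least $\tau$.

**Number of corrections.** If $N$ corrections were given, all $N$ steps would be regular. Then (9) would give

$$B(0)-B(u_N)\ge3p\kappa-\tfrac14>2p\kappa,$$

contradicting (8). The run therefore has fewer than $N$ corrections.

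The stated order of $N$ follows from $1/\tau=4(4/\beta)^{5\ln(ep)}$ and $4/\beta=96p\kappa^2(\kappa+p)/\varepsilon$. $\blacksquare$
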